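# Smoothed Linear Convergence and Worst-Case Hardness of Iterated Bound Tightening for Nonconvex Quadratically Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global solvers tighten the bounds of a nonconvex quadratic program by optimizing each variable over a relaxation, rebuilding the relaxation, and repeating. We determine how fast this iteration approaches its limit after a small random perturbation. Let the $n$ variables lie in the unit box, write the quadratic constraints as inequalities, and add one number, uniform in $[0,\sigma]$, to their right-hand sides. For the McCormick relaxation, with or without tangent, paraboloid or semidefinite cuts, $O\big((1+\frac{nL}{\delta\sigma})\log\frac{n+1}{\epsilon}\big)$ rounds give accuracy $\epsilon$ with probability at least $1-\delta$. Here $L$ measures the quadratic coefficients, and no regularity condition is needed. For constant $L$ and small $\delta\sigma$ and $\epsilon$, this bound is attained up to a constant factor. Under the randomized strong exponential time hypothesis, no algorithm that detects the infeasibilities found by the iteration can replace the factor $\sigma^{-1}$ by a smaller power. Without perturbation, and with a stopping tolerance written in binary, predicting the box returned by the McCormick iteration is PSPACE-complete when bounds are rounded. In exact arithmetic it is EXPTIME-hard, even for a fixed number of variables.

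**Key words:** Nonconvex programming, quadratic constraints, bound tightening, RLT, smoothed analysis, computational complexity.

## 1 Introduction

The quality of a linearization of a nonconvex quadratically constrained quadratic program (QQP) depends on the bounds known for its variables. Better bounds give a better relaxation, which may in turn give better bounds. The branch and cut algorithm of Audet, Hansen, Jaumard and Savard [2] begins by running this loop until no bound improves by more than a tolerance. Their analysis shows that the loop stops. It does not say how close the result is to the limit of the iteration, how many rounds are needed to come close, or whether the limit could be reached faster by other means.

We study these questions for the constraints

$$x\in X\cap B_0,\qquad Q^k(x)\le b_k+s,\quad k=1,\dots,\bar k, \tag{1}$$

where $X=\{x\in\mathbb R^n:Ax\le a\}$, the set $B_0\subseteq[0,1]^n$ is a box, and

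$$Q^k(x)=\sum_{i>j}C^k_{ij}x_ix_j+\sum_i c^k_ix_i^2+\sum_i d^k_ix_i .$$

A quadratic equality is written as two inequalities. The objective function enters as the constraint that its value be at most the incumbent value. The original instance has $s=0$, and we call $s$ the *shift*. A positive shift acts as a feasibility tolerance on the quadratic constraints. Throughout, $L>0$ is a number such that

$$L\ \ge\ 2\max_k\Big(\sum_{i>j}|C^k_{ij}|+\sum_i|c^k_i|\Big).$$

The results are the following. They concern the relaxations of Section 2.2, which are built from quadratic inequalities valid on the current box.

First, for every instance and every $M>0$, the iteration converges linearly with ratio $M/(M+1)$ for all shifts outside a set of measure at most $2(n+1)L/M$. For the same shifts, a small step implies a small distance to the limit. For constant $L$ and $M\ge\max\{n,4\}$, the measure cannot be reduced by more than a constant factor.

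Second, the plain iteration is essentially the fastest method in terms of the size $\sigma$ of a random shift. For constant $L$, the McCormick iteration takes time $\sigma^{-1}$ times a polynomial. Under the randomized strong exponential time hypothesis, no algorithm that is at least as good at proving infeasibility has a smaller exponent.

Third, without a shift the iteration can carry out general computations. If the stopping tolerance is given in binary, predicting the returned box is PSPACE-hard with rounded bounds and EXPTIME-hard with exact bounds.

Section 2 reviews earlier work, defines the iteration and proves a backward error estimate. Section 3 derives the rate of convergence. Section 4 shows how to make the iteration follow a prescribed monotone recursion, and deduces that the rate is sharp. Section 5 contains the hardness results.

## 2 Iterated Computation of Bounds

### 2.1 Survey

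The procedure in Section 2.3 of [2] builds on the range reduction of Sherali and Tuncbilek [18]. It is now called optimization-based bound tightening. Puranik and Sahinidis [17] survey such methods, Gleixner et al. [13] reduce their cost, and An, Crozier and Dey [1] give a recent application to power networks. The closest theoretical work is that of Caprara and Locatelli [9] and of Caprara, Locatelli and Monaci [10], who study the limit of iterated reductions. We know of no earlier bound on the rate at which this limit is approached for general QQP.

More is known about propagation of one constraint at a time. For linear constraints in continuous variables, Belotti et al. [5] obtain the limit from a linear program. For integer variables, Bordeaux et al. [8] prove NP-completeness. Etessami et al. [11] show that an extreme fixed point of a monotone function given by a circuit is NP-hard to find. NP-hardness of the limit considered here can be derived from Pardalos and Vavasis [16], since a relaxation with a single nonlinear variable is exact at the bounds of that variable. The contribution of Section 5.1 is the sharp exponent.

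Several ideas are borrowed from elsewhere. Smoothed analysis is due to Spielman and Teng [20], and Beier and Vöcking [4] relate it to pseudopolynomial time in discrete optimization. Obtaining estimates for almost every value of a monotone parameter is Struwe's monotonicity trick [21]. We make it quantitative by the usual covering proof of the Hardy–Littlewood maximal inequality. Section 5.1 uses repeated folding, as in Ben-Tal and Nemirovski [6], and removes negations in the spirit of Berkowitz's slice functions [7]. Section 5.2 parallels results of Fearnley and Savani [12] for the simplex method and of Balaji et al. [3] for value iteration. The latter also make a computation monotone by adding an offset. The encoding of stacks is that of Siegelmann and Sontag [19].

### 2.2 Classes of Relaxations

As in [2], variables $v_i$ and $w_{ij}$ stand for $x_i^2$ and $x_ix_j$. For $\xi=(\hat x,\hat v,\hat w)$ and a polynomial $p$ of degree at most two, $[p]_\xi$ is the value at $\xi$ of the linearization of $p$. We call $\hat x$ the *point* of $\xi$. Every linear functional on these polynomials that sends $1$ to $1$ has the form $[\cdot]_\xi$. The *bound factors* of a box $B=[\ell,u]$ are the functions $x_i-\ell_i$ and $u_i-x_i$.

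**Definition 2.1** *A* cut family *assigns to each nonempty box $B$ a convex cone $\mathcal K(B)$ of polynomials of degree at most two, with three properties.*

*(i) Every member of $\mathcal K(B)$ is nonnegative on $B$.*

*(ii) $\mathcal K(B)$ contains $1$, the bound factors, and all products of two bound factors.*

*(iii) If a map $\tau(x)_i=\alpha_i+\lambda_ix_i$ with all $\lambda_i\ge0$ sends $B$ into $B'$, then $p\circ\tau\in\mathcal K(B)$ for all $p\in\mathcal K(B')$.*

The cone generated by the polynomials in (ii) gives the McCormick relaxation [15]. It satisfies (iii), because an affine function that is nonnegative on $B$ is a nonnegative combination of $1$ and the bound factors. Other cut families arise by adding the squares of affine functions of one variable, of two variables, or of all variables. These give class $\mathcal C_I$ of [2], class $\mathcal C_{II}$ of [2], and the semidefinite relaxation. The cone of all quadratics nonnegative on $B$ is also a cut family.

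Fix a cut family. The relaxation on a box $B\subseteq B_0$ is

$$R_s(B)=\{\xi:\ \hat x\in X,\quad [p]_\xi\ge0\ \text{ for } p\in\mathcal K(B),\quad [Q^k]_\xi\le b_k+s\ \text{ for all }k\}.$$

This set is closed. By (ii), it is bounded and its points lie in $B$. Let $T_s(B)$ be the smallest box containing these points, with $T_s(B)=\emptyset$ if there are none. A *round* replaces $B$ by $T_s(B)$, which takes $2n$ optimizations. Set

$$B_0(s)=B_0,\qquad B_{r+1}(s)=T_s(B_r(s)),\qquad B_\infty(s)=\bigcap_r B_r(s).$$

By (i), these boxes contain every solution of (1). Property (iii) for the identity map shows that $R_s(B)$ and $T_s(B)$ grow with $B$. They also grow with $s$, and hence so does $B_\infty(s)$. By induction on $r$,

$$B\subseteq B_0\ \text{ and }\ T_s(B)=B\quad\Longrightarrow\quad B\subseteq B_\infty(s). \tag{2}$$

### 2.3 Backward Error of a Round

For nonempty boxes $B'\subseteq B$, let $d(B,B')$ be the largest difference between corresponding bounds.

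**Proposition 2.2** *Let $B'\subseteq B\subseteq B_0$ and $d=d(B,B')$. If $\xi\in R_s(B)$ has its point in $B'$, then some $\xi'\in R_{s+Ld}(B')$ has the same point.*

**Proof:** Put $f_i=\hat x_i-\ell_i$, $g_i=u_i-\hat x_i$ and $m_i=\min\{f_i,g_i\}$. Let $\lambda_i=\max\{0,1-d/m_i\}$ if $m_i>0$, and $\lambda_i=0$ otherwise. Then

$$\lambda_if_i\le\max\{0,f_i-d\},\qquad \lambda_ig_i\le\max\{0,g_i-d\},\qquad (1-\lambda_i)m_i\le d .$$

Since $\hat x\in B'$, the first two inequalities show that $\tau(x)_i=\hat x_i+\lambda_i(x_i-\hat x_i)$ sends $B$ into $B'$. Define $\xi'$ by $[p]_{\xi'}=[p\circ\tau]_\xi$. Its point is $\hat x$, and by (iii) it is nonnegative on $\mathcal K(B')$.

Let $E_{ij}=[x_ix_j]_\xi-\hat x_i\hat x_j$, where $i=j$ is allowed. The products of bound factors give

$$-\min\{f_if_j,\,g_ig_j\}\ \le\ E_{ij}\ \le\ \min\{f_ig_j,\,g_if_j\}.$$

All the $f_i$ and $g_i$ lie in $[0,1]$, so $|E_{ij}|\le\min\{m_i,m_j\}$. Passing from $\xi$ to $\xi'$ multiplies $E_{ij}$ by $\lambda_i\lambda_j$. Therefore

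$$\big|[x_ix_j]_{\xi'}-[x_ix_j]_\xi\big|=(1-\lambda_i\lambda_j)|E_{ij}|\le(1-\lambda_i)m_i+(1-\lambda_j)m_j\le2d .$$

It follows that $[Q^k]_{\xi'}\le b_k+s+Ld$ for every $k$. ∎

The next statement says that a box which has barely moved is exactly stationary for a slightly larger shift.

**Proposition 2.3** *If $B\subseteq B_0$ and $B'=T_s(B)$ is nonempty, then*

$$B'\subseteq B_\infty\big(s+L\,d(B,B')\big). \tag{3}$$

*Moreover, $B_\infty(s)$ is the largest box in $B_0$ that is fixed by $T_s$.*

**Proof:** Let $d=d(B,B')$. All points of $R_s(B)$ lie in $B'$. By Proposition 2.2, they are also points of $R_{s+Ld}(B')$. Hence $T_{s+Ld}(B')=B'$, and (2) gives (3).

For the second claim we may assume $B_\infty(s)\ne\emptyset$. Fix one of the $2n$ bounds, and let $\xi_r\in R_s(B_r(s))$ attain that bound of $B_{r+1}(s)$. A cluster point $\xi$ of this sequence belongs to every $R_s(B_r(s))$. Its point therefore lies in $B_\infty(s)$ and attains the corresponding bound. Proposition 2.2 gives elements of $R_{s+Ld_r}(B_\infty(s))$ with that same point, where $d_r\to0$. A cluster point of these lies in $R_s(B_\infty(s))$. Thus $B_\infty(s)$ is fixed, and by (2) it is the largest fixed box. ∎

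Some common variants of the iteration deserve comment. One may use each new bound at once. One may also, as in [2], bound $x_i$ by the square roots of the extreme values of $v_i$. Neither operation cuts into a fixed box $B$, since $\hat v_i=\hat x_i^2$ for any element of $R_s(B)$ with $\hat x_i$ at a bound. The resulting iterates lie between $B_\infty(s)$ and $B_r(s)$, so the rate proved in Theorem 3.1 covers them.

One may also add products involving the rows of $Ax\le a$, provided that *these products receive the shift*. A product of two rows is then just another constraint $Q^k$. A product with a bound factor $f$ becomes $[(a_p-A_{p\cdot}x)f]_\xi\ge-s$. Monotonicity in $B$ is preserved because $\hat x\in X$. In the proof of Proposition 2.2, this left-hand side decreases by at most

$$d\,\big(2\|A_{p\cdot}\|_1+\max_{x\in B_0}|a_p-A_{p\cdot}x|\big).$$

The results of this section and the next thus remain valid if $L$ also bounds the quantities in parentheses.

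## 3 Rate of Convergence

Let $\Phi(B)=1+\sum_i(u_i-\ell_i)$ for a nonempty box, and $\Phi(\emptyset)=0$. The *error* after $r$ rounds is

$$e_r(s)=\Phi(B_r(s))-\Phi(B_\infty(s)).$$

If the limit is nonempty, this is the sum of the distances of the $2n$ bounds from their limits. If the limit is empty, $e_r(s)<1$ means that infeasibility has been proved.

### 3.1 Exact Arithmetic

**Theorem 3.1** *For every instance, every cut family and every $M>0$, there is an open set $U\subseteq\mathbb R$ of measure at most $2(n+1)L/M$ such that the following hold for all $s\notin U$ and all $r$.*

*(a) $e_r(s)\le(n+1)\big(\frac{M}{M+1}\big)^r$.*

*(b) If $B_{r+1}(s)\neq\emptyset$, then $e_{r+1}(s)\le M\,d(B_r(s),B_{r+1}(s))$.*

**Proof:** The function $\varphi(s)=\Phi(B_\infty(s))$ is nondecreasing, with values in $[0,n+1]$. Call a bounded interval $(\alpha,\beta)$ *steep* if

$$\varphi(\beta)-\varphi(\alpha)>\frac ML(\beta-\alpha),$$

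and let $U$ be the union of the steep intervals.

A compact subset of $U$ has a minimal finite cover by steep intervals. Order them by left endpoint. By minimality, the odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. In each family the increments of $\varphi$ sum to at most $n+1$, so the lengths sum to at most $(n+1)L/M$. This bounds the measure of $U$.

Let $s\notin U$. No interval containing $s$ is steep. Letting the left endpoint tend to $s$ and using monotonicity, we get

$$\varphi(s+Ld)-\varphi(s)\le Md\qquad\text{for all }d\ge0. \tag{4}$$

Together with (3), this proves (b).

If $B_{r+1}(s)$ is nonempty, then $d(B_r(s),B_{r+1}(s))\le e_r-e_{r+1}$, so (b) gives $e_{r+1}\le M(e_r-e_{r+1})$. If it is empty, then $e_{r+1}=0$. In both cases $e_{r+1}\le\frac M{M+1}e_r$. Since $e_0\le n+1$, (a) follows. ∎

Part (b) justifies the stopping rule of [2]: outside $U$, stopping at tolerance $\eta$ leaves an error of at most $M\eta$. Taking $M=2(n+1)L/(\delta\sigma)$ in part (a) gives the smoothed bound.

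**Corollary 3.2** *Let $s$ be uniform in $[0,\sigma]$ and let $0<\delta,\epsilon<1$. With probability at least $1-\delta$, the error is at most $\epsilon$ for all*

$$r\ \ge\ \Big(1+\frac{2(n+1)L}{\delta\sigma}\Big)\ln\frac{n+1}{\epsilon}.$$

The same bound holds, with $\sigma$ replaced by $\sigma\sqrt{2\pi/\bar k}$, if the $b_k$ receive independent centered Gaussian perturbations of variance $\sigma^2$. Indeed, their average is independent of the deviations from it, and has density at most $\sqrt{\bar k/2\pi}/\sigma$. It therefore plays the role of $s$.

For a linearly constrained quadratic program, the only $Q^k$ is the objective function. Theorem 3.1 is then a statement about the unmodified problem, valid for all incumbent values outside a small set.

### 3.2 Rounded Bounds

Exact iterates may need very many digits. Suppose instead that the bounds of $B_0$ are multiples of $h>0$, and that $s$ is replaced by a rational $s'\in[s,s+Lh]$. Let $\tilde B_0=B_0$, and obtain $\tilde B_{r+1}$ by rounding $T_{s'}(\tilde B_r)$ outwards to multiples of $h$. These boxes are nested and contain $B_\infty(s)$.

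**Proposition 3.3** *For $s\notin U$, the errors $\tilde e_r=\Phi(\tilde B_r)-\varphi(s)$ satisfy*

$$\tilde e_r\le(n+1)\Big(\frac M{M+1}\Big)^r+2(n+M)h .$$

**Proof:** Once a box is empty, the error is zero. Otherwise $C=T_{s'}(\tilde B_r)$ satisfies $d(\tilde B_r,C)\le\tilde e_r-\tilde e_{r+1}+h$ and $\Phi(\tilde B_{r+1})\le\Phi(C)+2nh$. By (3) and (4),

$$\tilde e_{r+1}\le M(\tilde e_r-\tilde e_{r+1}+2h)+2nh .$$

With $c=2(n+M)h$, this reads $\tilde e_{r+1}-c\le\frac M{M+1}(\tilde e_r-c)$. ∎

Thus $O(\log((n+M)/\epsilon))$ digits suffice when $B_0=[0,1]^n$. For rational data and the McCormick family, each round then consists of $2n$ linear programs of polynomial size.

## 4 Simulation of Monotone Recursions

### 4.1 Reading the Current Bounds

A *network* is a map $F:\mathbb R^n\to\mathbb R^n$ whose coordinates have the form

$$F_j(u)=\gamma_j+\theta_j\,\mathrm{op}_j(u_a,u_b).$$

Here $\mathrm{op}_j$ is the maximum, the minimum or the mean. The indices $a$ and $b$ depend on $j$, differ from $j$, and may coincide. We require

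$$\theta_j\ge0\qquad\text{and}\qquad\gamma_j+\tfrac{13}{16}\theta_j\ge\tfrac12 . \tag{5}$$

A constraint cannot refer to the current bounds, but its relaxation can be made to read them. For a set $S$ of one or two indices, put

$$\rho^\mu_S(x)=\mu+2\sum_{i\in S}(x_i^2-\mu x_i).$$

The *instance of $F$* has $X=\mathbb R^n$ and, for each $j$ and all $\mu,\nu\in\{\frac{15}{16},1\}$, the constraints

$$\begin{array}{ll}
x_j\le\gamma_j+\theta_j\rho^\mu_{\{a,b\}}(x) & \text{for a maximum,}\\[2pt]
x_j\le\gamma_j+\theta_j\rho^\mu_{\{a\}}(x)\ \text{ and }\ x_j\le\gamma_j+\theta_j\rho^\mu_{\{b\}}(x) & \text{for a minimum,}\\[2pt]
x_j\le\gamma_j+\frac12\theta_j\big(\rho^\mu_{\{a\}}(x)+\rho^\nu_{\{b\}}(x)\big) & \text{for a mean.}
\end{array}$$

A shift $s\ge0$ simply increases each $\gamma_j$ by $s$.

**Proposition 4.1** *For every cut family and every $u\in[\frac{15}{16},1]^n$, the instance of $F$ satisfies*

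$$T_0([0,u])=[0,\min\{u,F(u)\}].$$

**Proof:** By (5) the origin is feasible, so the lower bounds remain zero.

Let $\xi\in R_0([0,u])$. The product $x_i(u_i-x_i)$ gives $\hat v_i\le u_i\hat x_i$. With $m=\max_{i\in S}u_i$ and $y=2\sum_{i\in S}\hat x_i$, we obtain

$$[\rho^\mu_S]_\xi\le\mu+2\sum_{i\in S}(u_i-\mu)\hat x_i\le m+(m-\mu)(y-1). \tag{6}$$

Choose $\mu=\frac{15}{16}$ if $y\le1$, and $\mu=1$ otherwise. Then $[\rho^\mu_S]_\xi\le m$. Hence $\hat x_j\le F_j(u)$ for each of the three operations.

Conversely, fix $j$ and set $\hat x_j=\min\{u_j,F_j(u)\}$, which is positive by (5). For a minimum or a mean, set $\hat x_a=\hat x_b=\frac12$. For a maximum, give the value $\frac12$ only to one index of $\{a,b\}$ with the largest bound. Set the remaining coordinates to zero.

Let $[\cdot]_\xi$ be the expectation under independent random variables with values in $\{0,u_i\}$ and means $\hat x_i$. This functional is nonnegative on $\mathcal K([0,u])$, and the first inequality of (6) is an equality for it. In the constraints of $j$, each $[\rho^\mu_S]_\xi$ thus equals $\max_{i\in S}u_i$, so these constraints hold.

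For every $S$ we have $\sum_{i\in S}\hat x_i\le\frac32$, and hence

$$[\rho^\mu_S]_\xi\ge\min\Big\{\tfrac{15}{16},\ 1-2\cdot\tfrac1{16}\cdot\tfrac32\Big\}=\tfrac{13}{16}.$$

Since $\hat x_i\le\frac12$ for $i\ne j$, condition (5) shows that all other constraints hold as well. ∎

The square-root rule of [2] changes nothing here, since the solution just constructed has $\hat v_j\ge\hat x_j^2$.

### 4.2 Slow Instances

Without a shift, convergence need not be linear.

**Example 4.2** Let $c=\frac{15}{16}$ and $B_0=[0,1]^2$. Consider the four constraints

$$x_1\le\rho^\mu_{\{2\}}(x),\qquad x_2+\tfrac12(x_2-c)^2\le\rho^\mu_{\{1\}}(x),\qquad \mu\in\{c,1\}.$$

For $0\le t\le\frac1{16}$, the box $T_0([0,c+t]^2)$ contains $[0,c+t-t^2/2]^2$. To see this, fix one variable at $c+t-t^2/2$, and let the other take values in $\{0,c+t\}$ with mean $\frac12$. The constraints bounding the fixed variable have expected right-hand side $c+t$, and hold. The other two have expected left-hand side at most $\frac34$ and right-hand side at least $\frac78$. The origin is feasible.

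By induction, both upper bounds of $B_r(0)$ are at least $c+1/(r+16)$. The limit is a fixed box $[0,u]$. Applying (6) to relaxed solutions attaining its upper bounds gives $u_2+\frac12(u_2-c)^2\le u_1\le u_2$. So the limit is $[0,c]^2$, and $e_r(0)\ge2/(r+16)$ for every cut family. ∎

The next result shows that Theorem 3.1 has the right dependence on both $n$ and $M$.

**Theorem 4.3** *Let $n$ be even and $M\ge\max\{n,4\}$. There is an instance with $B_0=[0,1]^n$ and $L=4$ such that, for every cut family, every $s\in[0,\frac n{64M}]$ and every $r$,*

$$e_r(s)\ge\tfrac1{16}\big(1-\tfrac1M\big)^r .$$

**Proof:** Split the variables into pairs, numbered $g=1,\dots,n/2$. Let $\theta=1-1/M$. For $j$ in pair $g$, with partner $j'$, put

$$F_j(u)=\frac{15}{16M}-\frac{g-1}{32M}+\theta u_{j'} .$$

The constant term is at least $-\frac1{64}$ and $\theta\ge\frac34$, so (5) holds. Each constraint has one square, with coefficient at most $2$ in absolute value, so $L=4$ is admissible.

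Given $s$, choose $g$ with $g-1\le32Ms\le g$. Proposition 4.1 applies to pair $g$ alone, because all other variables may be set to zero in its proof. The common upper bound of this pair follows the recursion $u\mapsto u^*+\theta(u-u^*)$, where

$$u^*=\frac{15}{16}+\frac{32Ms-(g-1)}{32}\in\Big[\frac{15}{16},\frac{31}{32}\Big].$$

After $r$ rounds, both bounds exceed their limit by $\theta^r(1-u^*)\ge\theta^r/32$. ∎

Suppose that $\delta\sigma\le\frac1{128}$ and $\epsilon\le\frac1{16n}$, and take $M=n/(64\delta\sigma)$. With probability at least $\delta$, a shift uniform in $[0,\sigma]$ then requires at least $(M-1)\ln\frac1{16\epsilon}$ rounds. This matches Corollary 3.2 up to an absolute constant, simultaneously in $n$, $\sigma$, $\delta$ and $\epsilon$.

## 5 Computational Complexity

### 5.1 Limits on Acceleration

Theorem 4.3 concerns only the iteration itself. Extrapolation, Newton steps or branching might conceivably do the same work faster.

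Consider an algorithm that receives a rational instance with $B_0=[0,1]^n$ and $L=4$, a rational $\sigma\in(0,1]$, and access to the digits of a shift $s$ uniform in $[0,\sigma]$. Its answer is *correct* if it reports infeasibility whenever the McCormick limit $B_\infty(s)$ is empty, and does not do so when (1) has a solution. Call the algorithm a *substitute* for bound tightening if, for every instance and every $\sigma$, it is correct with probability at least $\frac23$.

By Proposition 3.3, the rounded iteration is a substitute. Its running time is $\sigma^{-1}$ times a polynomial in the input length.

We use the following consequence of the randomized form of the strong exponential time hypothesis [14].

**(H)** *There is no $c>0$ for which a bounded-error randomized algorithm decides satisfiability of formulas in conjunctive normal form, with $N$ variables, in time $2^{(1-c)N}$ times a polynomial in their length.*

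**Theorem 5.1** *Under (H), no substitute runs in time $\sigma^{-1+c}$ times a polynomial in the input length, for any $c\in(0,1)$. This remains true when all quadratic constraints are bilinear.*

**Proof:** Take a formula with $N$ variables and nonempty clauses. For real $t$, define

$$z_1(t)=t,\qquad z_{j+1}(t)=|z_j(t)|-2^{N-j-1}\quad(1\le j<N).$$

Give the $j$th variable the value $z_j(t)$ and its negation the value $-z_j(t)$. Let $f(t)$ be the minimum over the clauses of the largest value of a literal in the clause. If $f(t)>0$, then declaring variable $j$ true exactly when $z_j(t)>0$ satisfies the formula.

Conversely, let signs $\chi_j\in\{-1,1\}$ describe a satisfying assignment. Put $z_N=\chi_N/2$ and $z_j=\chi_j(2^{N-j-1}+z_{j+1})$. Downward induction gives $\frac12\le\chi_jz_j\le2^{N-j}-\frac12$. For $t=z_1$ we then have $z_j(t)=z_j$ for all $j$, and $f(t)\ge\frac12$.

*A monotone program.* The quantities $y_j^\pm=t\pm z_j(t)$ can be computed by nondecreasing operations:

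$$y_1^+=2t,\qquad y_1^-=0,$$
$$y_{j+1}^+=\max\{y_j^+,y_j^-\}-2^{N-j-1},\qquad y_{j+1}^-=\min\{y_j^+,y_j^-\}+2^{N-j-1}.$$

Further maxima and minima of two arguments give $y_{\rm out}=t+f(t)$.

*The instance.* Introduce a variable in $[-2^N,2^N]$ for $t$ and for each step of this program. Replace each defining equation by the inequality "$\le$", and add

$$t\le y_{\rm out}-\tfrac14 .$$

An inequality with a minimum is a pair of linear constraints. An inequality $y\le\max\{y',y''\}+\gamma$ is written as

$$y\le\lambda y'+(1-\lambda)y''+\gamma, \tag{7}$$

with a new variable $\lambda\in[0,1]$. Scale all variables to $[0,1]$, and divide (7) by $2^{N+1}$. Each quadratic constraint now has two products with coefficients $\pm1$, so $L=4$.

Let $n$ be the number of variables and $\sigma=2^{-N}/(16n)$. In the original units, a shift $s\le\sigma$ relaxes (7) by at most $1/(8n)$. We continue in these units.

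If the formula is satisfiable, running the program at the value of $t$ found above gives a feasible solution for every $s\ge0$.

Now suppose that $B_\infty(s)\ne\emptyset$ for some $s\in[0,\sigma]$, and denote its upper bounds by bars. The polynomials $\lambda(\bar y'-y')$ and $(1-\lambda)(\bar y''-y'')$ belong to $\mathcal K(B_\infty(s))$. Since the limit is a fixed box, (7) gives

$$\bar y\le\max\{\bar y',\bar y''\}+\gamma+\tfrac1{8n}.$$

Each linear constraint has a nondecreasing right-hand side, so it also holds for the upper bounds. In particular, $\bar y_1^+\le2\bar t$ and $\bar y_1^-\le0$. Every later step is nondecreasing and commutes with the addition of a common constant. Induction along the program therefore yields

$$\bar t+\tfrac14\le\bar y_{\rm out}\le\bar t+f(\bar t)+\tfrac18 .$$

Hence $f(\bar t)>0$, and the formula is satisfiable.

A substitute, run with a random shift, thus decides satisfiability with probability at least $\frac23$. Since $\sigma^{-1}=16n2^N$, the stated running time would contradict (H). ∎

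With $s=0$, the same construction shows that deciding whether the limit is nonempty is NP-hard for every cut family.

### 5.2 Predicting the Returned Box

Now let $s=0$, and stop after the first round in which no bound moves by more than $\eta$. Each round computes all bounds from the same box. The *prediction problem* asks whether the returned box is empty or has an upper bound below $\frac{15}{16}$. The instance and $\eta$ are given in binary. In the *rounded* version, a number $h$ is also given in binary, the bounds of $B_0$ are multiples of $h$, and new bounds are rounded outwards to multiples of $h$.

A *circuit* will mean a program computing a map $G:\mathbb R^m\to\mathbb R^m$ from its inputs and the constant $0$. It may use changes of sign, and maxima, minima and means of two numbers.

**Proposition 5.2** *Given a circuit $G$, a rational $z\in[-1,1]^m$ and an integer $p$ in unary, one can construct in polynomial time an instance and a tolerance $\eta$ with the following properties, for every cut family.*

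*(a) If some iterate $G^t(z)$ with $t\le2^p$ is zero, then all returned upper bounds are at least $\frac{31}{32}$.*

*(b) If no iterate $G^t(z)$ is zero, then some returned upper bound is below $\frac{15}{16}$.*

*The functions $Q^k$ depend only on $G$. If $G$ uses no means and $z$ is integral, then (a) and (b) also hold with rounding to multiples of $h=\eta/2$.*

**Proof:** Store each value of the circuit together with its negative. A change of sign becomes an exchange of the two copies, and $-\max\{\alpha,\beta\}=\min\{-\alpha,-\beta\}$. Treat the constant $0$ as an additional input that is copied to an additional output.

By inserting copies $\max\{\alpha,\alpha\}$, arrange the values in $D\ge2$ cyclically ordered layers. Each layer is computed from the preceding one, and the outputs are written into the input layer $0$. This gives a map $H:\mathbb R^n\to\mathbb R^n$, each coordinate of which is a maximum, minimum or mean of two other coordinates.

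Let $y^0$ hold $z$ and $-z$ in layer $0$, with zeros elsewhere, and put $y^{r+1}=H(y^r)$. Then $y^r\in[-1,1]^n$ is supported on layer $r\bmod D$, and its coordinates occur in opposite pairs. The vector $y^{tD}$ holds $\pm G^t(z)$.

Choose $\eta$ to be the largest power of two with $(D2^p+2)\eta\le\frac1{32}$. Take the instance of the network $F_j=H_j-\eta$, and define

$$u^r_j=1-\big(r+\tfrac12\big)\eta+\tfrac\eta2\,y_j^r,\qquad B_0=[0,u^0].$$

The map $H$ commutes with positive scaling and with the addition of a common constant. Hence $F(u^r)=u^{r+1}\le u^r$. By Proposition 4.1, a round takes $[0,u^r]$ to $[0,u^{r+1}]$ as long as all coordinates of $u^r$ are at least $\frac{15}{16}$. In that round, upper bound $j$ moves by

$$\eta+\tfrac\eta2\big(y_j^r-y_j^{r+1}\big).$$

If $y^r=0$, all these moves equal $\eta$, and the procedure stops. If $y^r\ne0$, some $y_j^r$ is positive while $y_j^{r+1}=0$, and the procedure continues.

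In case (a) it therefore stops with $r\le D2^p$, and returns bounds of at least $1-(r+2)\eta\ge\frac{31}{32}$. In case (b) it continues until some bound is below $\frac{15}{16}$, and bounds never increase afterwards. Finally, if there are no means and $z$ is integral, all $u_j^r$ are multiples of $\eta/2$, so rounding does not affect these rounds. ∎

**Theorem 5.3** *The rounded prediction problem is PSPACE-hard for every cut family, and PSPACE-complete for the McCormick family. The exact prediction problem is EXPTIME-hard for every cut family, even for one fixed list of functions $Q^k$, with only the right-hand sides, the initial box and the tolerance as input.*

**Proof:** For the McCormick family, a rounded round takes polynomial time, and only the current box must be stored. This gives membership in PSPACE.

For hardness, take a deterministic polynomial-space machine that runs forever when it does not accept. Encode its configurations in $\{-1,1\}^m$. Boolean operations are maxima, minima and changes of sign. A circuit without means therefore computes the next configuration $G'(z)$, and a value $\beta(z)$ that equals $-1$ on accepting configurations and $1$ on the others. Put

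$$\alpha=\max\{\beta,0\},\qquad G_i=\max\{\min\{G'_i,\alpha\},-\alpha\}.$$

The orbit of the initial configuration reaches zero within $2^m$ steps if the machine accepts, and never otherwise. Proposition 5.2 gives PSPACE-hardness.

For the exact problem, fix a deterministic machine with two binary stacks for an EXPTIME-complete language. It accepts the words of the language within $2^p$ steps, where $p$ is polynomial in their length, and runs forever on other words. Encode its state by a unit vector. Encode a stack $\omega_1\omega_2\cdots$, padded with zeros, by

$$q=\sum_i(2\omega_i+1)4^{-i}\in[\tfrac13,1].$$

The top symbol is $\min\{1,\max\{0,4q-2\}\}$. Removing a top symbol $\omega$ gives $4q-2\omega-1$, and pushing $\omega$ gives $(q+2\omega+1)/4$.

Consider a triple made of a non-accepting state and two top symbols. Its indicator $\chi$ is a minimum of three numbers in $\{0,1\}$. When $\chi=1$, each coordinate of the next configuration is an affine function $g$ of the current one, with dyadic coefficients and value in $[0,1]$. Define that coordinate of a map $G_0$ as the maximum, over all triples, of $\min\{\chi,\max\{0,g\}\}$. Then $G_0$ performs one step on a non-accepting configuration, and sends an accepting configuration to zero.

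In these formulas, replace the constant $1$ by the sum of the state coordinates, and every other constant term by the corresponding multiple of this sum. This changes nothing on configurations and makes $G_0$ positively homogeneous.

Halving is a mean with $0$, and a sum is twice a mean. By induction on the formulas, $G=2^{-\kappa}G_0$ is therefore computed by a circuit for some fixed integer $\kappa$. Since $G^t=2^{-\kappa t}G_0^t$, the orbit of the initial configuration reaches zero within $2^p+1$ steps if the word is accepted, and never otherwise. Proposition 5.2, applied to this fixed circuit with $p+1$ in place of $p$, completes the proof. ∎

By the time hierarchy theorem, the exact prediction problem has no polynomial-time algorithm. The instances above use an exponentially small tolerance, as they must, since the procedure stops within $n/\eta+1$ rounds.

Two questions are left open. Theorem 3.1 requires the shift to be applied to both sides of each quadratic equality, and to products involving general linear constraints. It gives no rate when these are kept exact. Also, the unperturbed limit is shown here only to be NP-hard, and we have not determined whether it is as hard as the existential theory of the reals.
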